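# Carathéodory Lower Bounds for Cutting Stock with Worst-Case and Random Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eisenbrand and Shmonin proved that a cutting stock problem with $d$ item types and demand vector $b$ has an optimal solution with $O(\mathrm{size}(b))$ patterns. We construct instances that need $(1-o(1))\,\mathrm{size}(b)$ patterns, and instances whose optimal solution, written as a list of patterns, has length quadratic in the input. Both results are asymptotically best possible. We then fix the item sizes and draw $b$ uniformly from a growing cube. For large $d$ and $5d\log d\le t\le 2^{d/7}$, we show that the worst-case limiting proportion of demands that need more than $t$ patterns is $2^{-\Theta(t/d)}$.

**Keywords:** Integer Cone; Cutting Stock; Bin Packing; Support; Average Case

## 1 Introduction

A *cutting stock problem* [4] is given by the sizes $a\in\mathbb Z^d_{>0}$ of $d$ item types, an integer capacity $\beta\ge\max_i a_i$ and a demand $b\in\mathbb Z^d_{\ge0}$. A *pattern* is a vector $x\in\mathbb Z^d_{\ge0}$ with $a^Tx\le\beta$. A *packing* is a representation

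$$b=\sum_x\lambda_x x,\qquad \lambda_x\in\mathbb Z_{\ge0},$$

by patterns, and it uses $\sum_x\lambda_x$ bins. Let $\mathrm{opt}(b)$ be the least number of bins, and let $\sigma(b)$ be the least number of distinct patterns in an optimal packing.

Logarithms are binary, and $\mathrm{size}(v)=\sum_i\log(|v_i|+1)$. The *input length* is $L=\mathrm{size}(a)+\mathrm{size}(\beta)+\mathrm{size}(b)$. The *length* of a packing is the sum of $\mathrm{size}(x)+\mathrm{size}(\lambda_x)$ over the patterns it uses.

Eisenbrand and Shmonin [3] proved $\sigma(b)\le\min\{2\,\mathrm{size}(b),2^d\}$ and $\sigma(b)=O(d\log(d\beta))$. The factor 2 can be dropped by using optimality as in [1]. Indeed, among more than $\mathrm{size}(b)$ patterns of an optimal packing, the pigeonhole principle gives two disjoint nonempty subsets with equal sums. By optimality they have equal cardinalities, and repeatedly trading one for the other eliminates a pattern. Thus $\sigma(b)\le\mathrm{size}(b)$, and some optimal packing has length at most $2L^2$. Such a packing is the NP certificate of [3].

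Can these polynomial bounds be improved further? For arbitrary generators, an example in [3] needs about $\mathrm{size}(b)$ of them. In cutting stock, however, we choose only $a$ and $\beta$, and every solution of the knapsack inequality becomes a generator. Our first two theorems show that this restriction does not help.

**Theorem 1.** *For all integers $r\ge2$ and $k\ge1$ there is a cutting stock problem with $d=r^2+4r+6k+1$ item types such that*

$$\sigma(b)=r^22^k,\qquad \mathrm{size}(b)\le\Big(1+O\Big(\frac{\log r}{r}\Big)\Big)\sigma(b),\qquad \log\beta=O(2^k+\log r).$$

The implied constants are absolute. As $r\to\infty$, the bound $\mathrm{size}(b)$ is therefore asymptotically attained, whether it is linear or exponential in $d$. If $k\le r^2$ and $2^k\ge\log r$, the same instances have $\sigma(b)=\Omega(d\log(d\beta))$.

**Theorem 2.** *For every integer $k\ge2$ there is a cutting stock problem with $6k$ item types and input length $L=O(2^k)$ whose unique optimal packing has length at least $4^k/2=\Omega(L^2)$.*

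In these examples the demand is tailored to the sizes. Our main theorem describes how many demands can be bad for the same sizes. For fixed $a$ and $\beta$, let $P_T(t)$ be the proportion of vectors $b\in\{1,\dots,T\}^d$ with $\sigma(b)>t$, where $t$ is a positive integer.

**Theorem 3.** *There are absolute constants $c_0$ and $d_0$ such that the following holds.*

*(i) For $d\ge d_0$ and $t\le2^{d/7}$ there are $a\in\mathbb Z^d_{>0}$ and $\beta$ with*
$$\liminf_{T\to\infty}P_T(t)\ge 2^{-c_0(t/d+\log d)}.$$

*(ii) For all $d$, $a$, $\beta$, $T$ and all $t>d$,*
$$P_T(t)\le300\,(d+1)^3\,t\,2^{-t/(d+1)}.$$

So exponentially many patterns can be necessary for a positive proportion of all demands, although that proportion must be doubly exponentially small. In Section 3 we draw consequences for integer cones and for random demands.

### Related work

For general integer programs, Aliev et al. [1] sharpened the bounds of [3], and lower bounds appear in [1, 2]. These examples choose the columns of the matrix freely. Goemans and Rothvoss [5] showed that the integer points of a general polytope can require exponentially many generators.

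The closest earlier work is by Jansen, Pirotton and Tutas [8], who constructed cutting stock problems with $\sigma(b)=2^{\Omega(d)}$. We follow their plan of computing an exponential function by a small integer program and aggregating it into a knapsack equation. Here one such program is shared by almost all item types, and the aggregation uses a number of bits linear in the exponent. Theorem 3(i) needs a further construction, since a random demand does not satisfy the aggregated equations.

Jansen, Ohnesorge and Pirotton [7] proved that $O(d)$ patterns suffice if one additional bin is allowed. The exchange in Lemma 7 is theirs, and we use it to obtain exactly optimal packings. Typical right-hand sides were studied by Gomory [6] and by Oertel, Paat and Weismantel [9]. The resulting support bounds involve subdeterminants, which for the matrix of patterns are not bounded in terms of $d$.

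## 2 Proofs of the theorems

All three constructions force a packing to write demands in binary, with a separate pattern for each nonzero digit. We begin with two standard facts.

**Lemma 4.** *(i) Let $E_1,\dots,E_n$ and $R_1,\dots,R_n$ be integers with $|E_\nu|<R_\nu$, and put $Q_\nu=R_1\cdots R_{\nu-1}$. If $E_j$ is the last nonzero $E_\nu$, then $\sum_\nu Q_\nu E_\nu$ has the sign of $E_j$ and absolute value less than $Q_{j+1}$.*

*(ii) Let $\kappa_N(n)$ be the number of ones among the lowest $N$ binary digits of $n\ge0$. If $\sum_{j<N}\lambda_j2^j\equiv n \pmod{2^N}$ with $\lambda_j\in\mathbb Z_{\ge0}$, then $\sum_j\lambda_j\ge\kappa_N(n)$. Equality holds only if the $\lambda_j$ are these digits.*

*Proof.* Part (i) follows from $\sum_{\nu<j}Q_\nu(R_\nu-1)=Q_j-1$. For (ii), if some $\lambda_j\ge2$, decrease it by 2 and, unless $j=N-1$, increase $\lambda_{j+1}$ by 1. This preserves the congruence and lowers $\sum_j\lambda_j$. The process ends with the binary digits. □

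For $k\ge1$ put $N=2^k$, $H_l=2^{2^l}$ and $M=H_k=2^N$. We introduce a variable $\delta$ and, for each *level* $l=0,\dots,k-1$, six variables $s_l,\bar s_l,u_l,\bar u_l,v_l,\bar v_l$. All variables are nonnegative integers. With the abbreviations $h_0=\delta$ and $h_{l+1}=u_l+H_lv_l$, the equations of level $l$ are

$$s_l+\bar s_l=\delta,\qquad u_l+\bar u_l=H_l\bar s_l,\qquad v_l+\bar v_l=H_ls_l,\qquad u_l+v_l=h_l. \tag{1}$$

**Lemma 5.** *For $\delta=0$, system (1) has only the zero solution. For $\delta=1$ it has exactly $N$ solutions $g(0),\dots,g(N-1)$. In $g(j)$ we have $h_k=2^j$, and the variables of level $l$ are at most $H_l$ and sum to $H_l+1$.*

*Proof.* The first claim is immediate. Let $\delta=1$, and suppose inductively that $\log h_l=\sum_{i<l}s_i2^i$, so that $0<h_l<H_l$. If $s_l=0$, then $v_l=\bar v_l=0$, $u_l=h_l$, $\bar u_l=H_l-h_l$ and $h_{l+1}=h_l$. If $s_l=1$, then $u_l=\bar u_l=0$, $v_l=h_l$, $\bar v_l=H_l-h_l$ and $h_{l+1}=H_lh_l$. Thus every $j=\sum_l s_l2^l$ gives exactly one solution. □

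Next we let this system serve $r^2$ variables $p_i$, indexed by $i=(i_1,i_2)\in I=\{1,\dots,r\}^2$. We add variables $\mu$ and $\iota$, and variables $q_{\alpha\rho}$ and $z_{\alpha\rho}$ for $\alpha\in\{1,2\}$ and $\rho\in\{1,\dots,r\}$. There are now $r^2+4r+6k+3$ variables. Write $f_{\alpha\rho}=q_{\alpha\rho}+\sum_{i:\,i_\alpha=\rho}p_i$ and impose the nine equations

$$\begin{aligned}
\sum_{i\in I}p_i&=h_k+M\mu,\\
\sum_\rho z_{\alpha\rho}&=\delta+\mu &&(\alpha=1,2),\\
\sum_\rho\rho^n(f_{\alpha\rho}-Mz_{\alpha\rho})&=0 &&(\alpha=1,2;\ n=0,1,2).
\end{aligned}\tag{2}$$

We determine the solutions of (1) and (2) with $\delta+\mu+\iota\le1$. If $\delta=\mu=0$, all variables other than $\iota$ vanish. This leaves the zero vector and the unit vector $x^\circ$ with $\iota=1$.

If $\delta+\mu=1$, there is a unique $i\in I$ with $z_{1i_1}=z_{2i_2}=1$. The last line of (2) gives $\sum_\rho(\rho-i_\alpha)^2f_{\alpha\rho}=0$ and $\sum_\rho f_{\alpha\rho}=M$. Hence $f_{\alpha\rho}=Mz_{\alpha\rho}$, and all $p$- and $q$-variables vanish except

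$$p_i=2^j,\qquad q_{1i_1}=q_{2i_2}=M-2^j.$$

Here either $\delta=1$, $0\le j<N$ and the levels are given by $g(j)$, or $\mu=1$, $j=N$ and the levels are zero. Each such choice is a solution, which we call $x(i,j)$. Let

$$X=\{x^\circ\}\cup\{x(i,j)\mid i\in I,\ 0\le j\le N\}.$$

**Lemma 6.** *There are a vector $c$ of distinct positive integers and an integer $C\ge\|c\|_\infty$ with $\log C=O(N+\log r)$ such that $X$ is the set of nonnegative integer solutions of $c^Tx=C$.*

*Proof.* We define positive integer weights $\omega$. The variables of level $l$ have weight $M/H_l^2$, the $p$-variables have weight 2, and the $q$- and $z$-variables have weight 1. Put $W=10M$ and

$$\omega_\iota=W,\qquad \omega_\mu=W-2M-2,\qquad \omega_\delta=\omega_\mu-\sum_{l<k}(H_l+1)M/H_l^2.$$

Then $\omega^Tx=W$ on $X$. The last sum is less than $2M$, so these three weights exceed $W/2$. Thus $\omega^Tx=W$ implies $\delta+\mu+\iota\le1$, and $X$ is exactly the solution set of (1), (2) and $\omega^Tx=W$.

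Write (1) and (2) as $E_\nu(x)=0$ with linear forms $E_\nu$. Let $x\ge0$ and $\omega^Tx\le W$. A form of level $l$ has coefficients of absolute value at most $H_l$, and it involves only variables of weight at least $M/H_l^2$. Hence $|E_\nu(x)|\le10H_l^3$. Similarly, $|E_\nu(x)|\le10r^2M^2$ for the forms in (2). We take $R_\nu=11H_l^3$ and $R_\nu=11r^2M^2$, respectively. Since $\prod_{l<k}H_l<M$, the product $R$ of all $R_\nu$ satisfies $\log R=O(N+\log r)$.

Let $\varphi^Tx=\sum_\nu Q_\nu E_\nu(x)$. Lemma 4(i), applied at the unit vectors, gives $\|\varphi\|_\infty<R$. Define

$$c=2WR\,\omega+\varphi,\qquad C=2W^2R.$$

For every $x\ge0$ we have $(2W-1)R\,\omega^Tx\le c^Tx\le(2W+1)R\,\omega^Tx$. Moreover,

$$(2W+1)(W-1)<2W^2<(2W-1)(W+1).$$

So a nonnegative integer solution of $c^Tx=C$ has $\omega^Tx=W$, and then $\varphi^Tx=0$. By Lemma 4(i), all $E_\nu(x)$ vanish and $x\in X$. The converse is clear.

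Every variable is positive somewhere on $X$, so $\|c\|_\infty\le C$. If two entries of $c$ were equal, moving one unit between them would give two elements of $X$ that differ in only two coordinates. There are no such elements. □

*Proof of Theorem 1.* Delete the coordinates $\mu$ and $\iota$, and take $a=c$, $\beta=C$ and $b=\sum_{i\in I}\sum_{j<N}x(i,j)$. Since $a^Tb=r^2N\beta$, an optimal packing has $r^2N$ bins, all of them full. By Lemma 6 it uses only the patterns $x(i,j)$ with $j<N$. The demand for each $p_i$ is $2^N-1$, so Lemma 4(ii) shows that each of these patterns is used exactly once.

The $p$-coordinates contribute $r^2N$ to $\mathrm{size}(b)$. The $4r+1$ demands for $q$, $z$ and $\delta$ are at most $r^2NM$, and the six demands of level $l$ are at most $r^2NH_l$. Together these contribute $O(rN\log r)$. □

In Lemma 6 every item size has $\Omega(N)$ bits, which is too many for Theorem 2. We therefore aggregate differently, and let the demands bound the variables.

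*Proof of Theorem 2.* Substitute $\delta=1$ in (1), take the $6k$ remaining variables as item types, and put $b=\sum_{j<N}g(j)$. The demands of level $l$ are positive and at most $NH_l$, so $\mathrm{size}(b)=O(N)$.

Let $F_l$ be the sum of the variables of level $l$, minus $H_l+1$. We list affine forms $E_\nu$ in blocks $l=0,\dots,k$. Block $l$ consists of the four forms of level $l$ if $l<k$, followed by $F_{l-1}$ if $l>0$. All forms vanish on every $g(j)$. In block $l$, the coefficients and the values on the box $0\le x\le b$ are at most $NH_l^2$ in absolute value. We take $R_\nu=2NH_l^2$ in this block and define $a$ and $\beta$ by

$$a^Tx-\beta=\sum_\nu Q_\nu E_\nu(x).$$

The last form that contains a variable of level $l$ is $F_l$, where its coefficient is 1. By Lemma 4(i), the corresponding item size is positive, and its logarithm is at most

$$5\sum_{i\le l+1}\log(2NH_i^2)=O(k^2+2^l).$$

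Thus $\mathrm{size}(a)=O(k^3+2^k)=O(N)$. Since $\beta=a^Tg(j)$ for every $j$, we also have $\beta\ge\max_i a_i$ and $\mathrm{size}(\beta)=O(N)$. Hence $L=O(N)$.

An optimal packing consists of $N$ full bins. Its patterns lie in the box $0\le x\le b$, so by Lemmas 4(i) and 5 they are among the $g(j)$. Applying the linear form $h_k$ to $b=\sum_j\lambda_jg(j)$ gives $\sum_j\lambda_j2^j=2^N-1$. By Lemma 4(ii), all $\lambda_j$ equal 1. Each $g(j)$ has two coordinates with sum $H_{k-1}=2^{N/2}$, so $\mathrm{size}(g(j))\ge N/2$. The packing has length at least $N^2/2$. □

A random demand contains the auxiliary items in the wrong proportions. We need bins that absorb the surplus without waste and that cannot usefully hold items of type $p_i$. We achieve this with *prices*, that is, with a scaled dual solution of the linear relaxation.

*Proof of Theorem 3(i).* Let $r=\lfloor\sqrt{d/10}\rfloor$. Let $N=2^k$ be the least power of two with $N>2t/r^2$ and $M=2^N\ge4d^2$. Then $N=O(t/d+\log d)$. For large $d$ we have $k\le d/7$, and hence $r^2+4r+6k+6\le d$. Take $c$ and $C$ from Lemma 6 and put

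$$K=r^2N,\quad \theta=K+1,\quad U=C+M\theta+2,\quad S=24dUC,\quad \beta=2S(S+1).$$

Note that $\log\beta=O(N+\log d)$. The item types, their sizes $a$ and their prices $y$ are as follows.

| Type | Size | Price |
|---|---|---|
| $p_i$, $i\in I$ | $Uc_{p_i}+\theta$ | $Uc_{p_i}$ |
| $\delta$ | $Uc_\delta-1$ | equal to the size |
| any other variable $v$ of Lemma 6 | $Uc_v$ | equal to the size |
| the *marker* $w$ | $\beta-UC-M\theta$ | $\beta-UC$ |
| two *fillers* | $S$ and $S+1$ | equal to the size |

To reach exactly $d$ types, we add types with distinct sizes in $(2UC,3UC]$ and price equal to size.

The *loss* of a pattern $x$ is $\beta-y^Tx$. A packing with $\gamma$ bins has total loss $\gamma\beta-y^Tb$, so the optimal packings are those of least total loss.

*Patterns of small loss.* In a pattern without a marker, the loss is the unused capacity plus $\theta$ times the number of $p$-items. It is nonnegative, and it exceeds $K$ if a $p$-item is present.

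A marker leaves room $UC+M\theta<2UC$. The other items in its bin therefore form a vector $x$ in the variables of Lemma 6, and

$$(U-1)\,c^Tx\le UC+M\theta<(U-1)(C+1).$$

Hence $c^Tx\le C$, and the loss $U(C-c^Tx)+x_\delta$ is nonnegative. If it is at most $K$, then $c^Tx=C$ and $x\in X$. Conversely, every $x\in X$ fits beside a marker. The loss is then 1 for $x(i,j)$ with $j<N$, and it is 0 for $x(i,N)$ and $x^\circ$.

Let $\kappa(b)=\sum_{i\in I}\kappa_N(b_{p_i})\le K$, and suppose that $b$ has a packing of total loss $\kappa(b)$. Then every optimal packing holds $p$-items only in marker bins with contents $x(i,j)$, and at most $\kappa(b)$ of these bins have $j<N$. By Lemma 4(ii), the multiplicities for $j<N$ are the binary digits of the demands $b_{p_i}$. Thus $\sigma(b)\ge\kappa(b)$.

*A packing of loss $\kappa(b)$.* Let $T$ be large. We construct such a packing whenever $b\in\{1,\dots,T\}^d$ satisfies the following conditions.

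(a) All demands other than the $b_{p_i}$ exceed $T/(2d)$. The demands for $\iota$ and for both fillers exceed $T/2$, and $b_w\le T/2$.

(b) $y^Tb+\kappa(b)\equiv0\pmod\beta$.

For each $i$, use $\lfloor b_{p_i}/M\rfloor$ marker bins with content $x(i,N)$, and one with content $x(i,j)$ for each $j<N$ at which $b_{p_i}$ has binary digit 1. This packs all $p$-items. Of any other type it needs at most $r^2T/M+KM\le T/(2d)$ items. Pack each remaining marker with one item $\iota$. The loss so far is $\kappa(b)$.

Each remaining item has price equal to its size. The total remaining size is therefore $y^Tb+\kappa(b)-b_w\beta$, which is a multiple of $\beta$.

At most $dT$ items other than fillers remain, each of size at most $3UC$. Split them into groups of $8d(S+1)$ items and at most one smaller group, and put each group in its own bin. This leaves room at least $S(S+1)$. Every integer that large is a nonnegative integer combination of $S$ and $S+1$, so we can fill each such bin exactly with at most $2(S+1)$ fillers. In total this takes at most $T/4+2(S+1)\le T/2$ fillers.

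Suppose that $n_1$ fillers of size $S$ and $n_2$ of size $S+1$ are left. Their total size is a multiple of $2S(S+1)$, so $S+1$ divides $n_1$ and $S$ divides $n_2$. They thus form an even number of blocks of size $S(S+1)$, and these fill bins exactly in pairs. No further loss arises.

*Counting.* Choose $b$ uniformly and let $T\to\infty$. Condition (a) for the types other than fillers has limiting probability at least $\frac12\cdot\frac14\cdot(1-\frac1{2d})^d\ge\frac1{16}$. Independently, $\kappa(b)$ tends to a binomial variable with parameters $K$ and $\frac12$, so $\kappa(b)\ge K/2>t$ has limiting probability at least $\frac12$. Since $S$ and $S+1$ are coprime, the filler demands satisfy (a) and (b) with limiting probability $1/(4\beta)$, uniformly in the other demands. Therefore

$$\liminf_{T\to\infty}P_T(t)\ge\frac1{128\beta}\ge2^{-c_0(t/d+\log d)}.\qquad\square$$

For the upper bound we eliminate patterns at the cost of small errors in the demand. We then show that most demands can be raised in advance, by enough to cover these errors, without using another bin. Put $D=d+1$. The following exchange is that of [7, Section 3.1], combined with a direct pigeonhole count.

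**Lemma 7.** *Suppose that a packing uses $n$ distinct patterns, all bounded componentwise by $\xi\in\mathbb Z^d_{\ge0}$. Let $J\ge D$ be an integer with $(nJ)^D<2^{n-D}$. Then a proper subset of these patterns packs, in the same number of bins, a demand that differs from the original one by at most $D\xi_i/J$ in each coordinate $i$.*

*Proof.* Let $x_1,\dots,x_n$ be the patterns, $\lambda_j$ their multiplicities, and $\hat x_j=\binom{x_j}{1}$. Among the vectors $\lambda_j\hat x_j$, choose a basis of their span whose parallelepiped has maximum volume, say those with $j\le d'$. Then $1\le d'\le D$. By Cramer's rule, for $j>d'$,

$$\lambda_j\hat x_j=\sum_{l\le d'}\alpha_{jl}\lambda_l\hat x_l\qquad\text{with }|\alpha_{jl}|\le1.$$

For $A\subseteq\{d'+1,\dots,n\}$ put $\tau_l(A)=\lambda_l\sum_{j\in A}\alpha_{jl}$. For each $l$, the values $\tau_l(A)/\lambda_l$ are covered by $n$ half-open intervals of length 1. The fractional parts $\{\tau_l(A)\}$ are covered by $J$ half-open intervals of length $1/J$. Since $2^{n-d'}>(nJ)^{d'}$, two sets $A\ne B$ select the same intervals for all $l$. We may assume that $A\setminus B\ne\emptyset$.

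Set the multiplicities in $A\setminus B$ to zero and double those in $B\setminus A$. For $l\le d'$, replace $\lambda_l$ by $\lambda_l+\lfloor\tau_l(A)\rfloor-\lfloor\tau_l(B)\rfloor$. This is nonnegative because $\lambda_l+\tau_l(A)>\tau_l(B)$. The sum $\sum_j\lambda_j\hat x_j$ changes by the integer vector

$$\sum_{l\le d'}\big(\{\tau_l(B)\}-\{\tau_l(A)\}\big)\hat x_l.$$

Its last coordinate has absolute value less than $D/J\le1$, so it vanishes. The other coordinates satisfy the claimed bound. □

*Proof of Theorem 3(ii).* Since $1-2^{-1/D}\ge1/(2D)$ and $t\ge D$,

$$\eta:=\sum_{n>t-d}6Dn\,2^{-n/D}\le6D\big(2D(t-d)+4D^2\big)2^{-(t-d)/D}\le72D^2t\,2^{-t/D}.$$

It suffices to prove $P_T(t)\le4d\eta$, and we may assume that $d\eta\le1$. Put $\xi_i=\min\{\lfloor\beta/a_i\rfloor,T\}$ and $\Delta_i=\lfloor\eta\xi_i\rfloor$. Call a point $b$ of the cube $\{1,\dots,T\}^d$ *good* if $b+\Delta$ lies in the cube and $\mathrm{opt}(b+\Delta)=\mathrm{opt}(b)$.

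Let $b$ be good, and take an optimal packing of $b+\Delta$. While it has $n>t-d$ patterns, apply Lemma 7 with $J=\lfloor2^{n/D}/(3n)\rfloor$. This is allowed, since $\eta\le1$ gives $J\ge2^{n/D}/(6n)\ge D$. Each $n$ occurs at most once. The total change in coordinate $i$ is therefore an integer of absolute value at most $\eta\xi_i$, and hence at most $\Delta_i$. We obtain a packing of some $b'\ge b$ with $\mathrm{opt}(b)$ bins and at most $t-d$ patterns.

Now remove the surplus, one type at a time. Delete the type from whole classes of identical bins as long as possible. In the next class, remove what is left of the surplus and spread the remaining items of this type as evenly as possible. This adds at most one pattern per type, so $\sigma(b)\le t$.

It remains to count. If $\Delta=0$, all points are good. Otherwise, partition the cube into maximal progressions with difference $\Delta$. There are at most $\sum_i\Delta_iT^{d-1}\le d\eta T^d$ of them. For $m=\lfloor1/(d\eta)\rfloor$, the vector $m\Delta$ is a pattern. Along a progression, $\mathrm{opt}$ is thus nondecreasing and grows by at most 1 in $m$ steps. A progression with $n$ terms has at most $n/m+2$ terms that are not good. In total, at most $T^d/m+2d\eta T^d\le4d\eta T^d$ points are not good. □

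## 3 Applications

### Integer cones

Suppose that $b$ lies in the integer cone of a finite set $Y\subset\mathbb Z^d$, but not in that of a proper subset. Lemmas 3 and 4 of [3] give

$$|Y|\le\mathrm{size}(b)\quad\text{if }Y\subset\mathbb Z^d_{\ge0},\qquad |Y|\le d\log\big(2|Y|\max_{x\in Y}\|x\|_\infty+1\big). \tag{3}$$

Neither leading constant improves if $Y$ is assumed to be closed under convex combinations.

**Corollary 8.** *There is a sequence of such pairs $(Y,b)$ with $d\to\infty$, in which $Y$ is the set of integer points of a simplex in $\mathbb R^d_{\ge0}$ and both inequalities in (3) are tight up to a factor $1+o(1)$.*

*Proof.* Take $k=r\to\infty$ in the proof of Theorem 1, and let $Y=\{x\in\mathbb Z^d_{\ge0}\mid a^Tx=\beta\}$. Every representation of $b$ by $Y$ is an optimal packing, so it uses all $r^2N$ elements of $Y$. Their entries are at most $2^N$. Moreover, $d=(1+o(1))r^2$ and $\log|Y|=o(N)$. □

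### Random demands

Let $\pi(d,t)=\sup_{a,\beta}\limsup_{T\to\infty}P_T(t)$. Theorem 3 determines its order on a logarithmic scale.

**Corollary 9.** *For sufficiently large $d$ and $5d\log d\le t\le2^{d/7}$, we have $\pi(d,t)=2^{-\Theta(t/d)}$.*

*Proof.* In this range $\log d=O(t/d)$ and $\log(300D^3t)\le(\frac45+o(1))\,t/D$. Apply both parts of Theorem 3. □

We have not determined the constant in the exponent, nor the order of $\pi(d,t)$ outside this range. For smaller $t$, our counting argument can be combined with [7]. It shows that, asymptotically in $T$, any fixed proportion less than 1 of the demands has exactly optimal packings with $O(d)$ patterns.

**Corollary 10.** *For all $d,t\ge1$, we have $\pi(d,t)\le204(d+1)/t$.*

*Proof.* We use [7, Lemma 7], which states the following. If a packing has $n>33D$ patterns, one can set aside items of total size at most $16\beta D^2/n^2$ and pack the others, in no more bins, with fewer than $n-D/2$ patterns.

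We may assume that $\varepsilon=34D/t\le1/3$. Repeating this step leaves at most $33D/\varepsilon\le t-3D$ patterns and sets aside total size at most $\sum_{i\ge0}16\beta/(33/\varepsilon+i/2)^2\le\varepsilon\beta$. Call a type *small* if its size is at most $\varepsilon\beta$. If no type is small, nothing is set aside and we are done.

Triangulate those facets of the convex hull of the patterns that do not contain 0. This divides the orthant into finitely many cones. Each is generated by $d$ linearly independent patterns on a hyperplane $y^Tx=1$, where $y^Tx\le1$ for all patterns. Fix one cone. Let $x$ be a generator for which the room $h$ left after deleting its small items is largest. Every type occurs in some generator, so every small item has size at most $h$.

If $h\le\varepsilon\beta$, take $\ell=\lceil2\varepsilon\beta/h\rceil$ bins with pattern $x$ and remove their small items. Otherwise, take $\ell=1$ such bin and remove small items until room $\varepsilon\beta$ is free. The vector $\Delta$ of removed items satisfies $a^T\Delta\le3\varepsilon\beta$. In both cases Next Fit, run type by type, places any small items of total size at most $\varepsilon\beta$ in these $\ell$ bins and creates at most $3D$ patterns. Hence $\sigma(b)\le t$ whenever

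$$\mathrm{opt}(b+\Delta-\ell x)+\ell=\mathrm{opt}(b+\Delta)=\mathrm{opt}(b). \tag{4}$$

We count the points of the cone in the cube at which (4) fails, with implied constants now depending on $a$, $\beta$ and $t$. In the cone we have $0\le\mathrm{opt}(b)-y^Tb\le d$. Adding $x$ either preserves this difference or lowers it by 1, and the latter happens at most $d$ times on any progression with difference $x$. So the first equality in (4) fails, or is undefined, at only $O(T^{d-1})$ points.

Since $\lfloor1/(3\varepsilon)\rfloor\Delta$ is a pattern, counting along progressions as before shows that the second equality fails for at most a fraction $6\varepsilon$ of the points, apart from $O(T^{d-1})$ further ones. Summing over the cones gives $\limsup_{T\to\infty}P_T(t)\le6\varepsilon$. □
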